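\documentclass{article}
\usepackage{times}
\usepackage[letterpaper,textwidth=5.5in,textheight=9in,centering]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bth}{\boldsymbol{\theta}}
\DeclareMathOperator{\sign}{sign}
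\newcommand{\takeaway}[1]{\par\smallskip\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}{\textbf{Takeaway.}~#1}}\par\smallskip}

\title{A Short Proof of the Excess Risk Bound\\ for Expand-and-Sparsify Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary expand-and-sparsify code records which $k$ of $m$ random directions lie
closest to a unit vector in $\R^d$. Asghari, Ram and Sinha bound the excess Bayes
risk of norm-constrained logistic regression on this code. Their proof combines a
calibration theorem, Rademacher complexity theory and a sup-norm approximation
theorem. We give a short, self-contained proof that uses none of the three. It
consists of two moment computations, each followed by Markov's inequality:
(i)~the square root of a likelihood ratio, averaged over a Gaussian readout,
controls the classification error; and (ii)~the distance from a single input to
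its $k$-th nearest direction controls the approximation error. The theorem follows
at full strength, with explicit constants and without its $d\log m$ term.
\end{abstract}

\section{Introduction}

An \emph{expand-and-sparsify} (\texttt{EaS}) layer multiplies its input by a tall
matrix $\bM\in\R^{m\times d}$ and switches on the $k$ units with the largest
responses. When $\bM$ is random and $m$ is large, linear functions of the resulting
binary code approximate any Lipschitz function on the sphere \citep{dt2020}.
\citet{ars2026} turn this into a learning guarantee. The one theorem of their
otherwise empirical study, Theorem~J.4, bounds the excess Bayes risk of a linear
readout fitted with the logistic loss.

Their proof is the only one we know of. It passes from classification error to
population logistic loss by the calibration theorem of \citet{zhang2004} and
Pinsker's inequality. It compares population and empirical losses over all
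readouts by a Rademacher deviation bound, the contraction principle
\citep{bbl2005} and the complexity of linear classes \citep{ssbd2014}. Finally, it
bounds the approximation error at all inputs by Theorem~3 of \citet{dt2020}, which
in turn rests on a uniform convergence theorem for Euclidean balls.

\paragraph{The question.} The conclusion concerns the average error of one
classifier. \emph{Can it be proved without these two uniform convergence
arguments?}

\paragraph{Approach.} We replace each supremum by an average. On the side of the
readouts, we average a square-root likelihood ratio against a Gaussian. This links
classification error directly to \emph{training} loss, so the population logistic
loss never appears. On the side of the inputs, we then need only the mean
approximation error over the training points. A resampling step reduces it to a
nearest neighbor distance at one fixed point, whose law is explicit.

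\paragraph{Findings.}
\begin{itemize}[leftmargin=*, itemsep=1pt, topsep=2pt]
\item \textbf{Two applications of Markov's inequality give the theorem.} The
estimator, the assumptions and the confidence level $1-2\delta$ are unchanged
(Section~\ref{sec:theorem}).
\item \textbf{One Gaussian average controls every readout.} No symmetrization,
contraction or bounded differences inequality is involved
(Section~\ref{sec:estimation}).
\item \textbf{One order statistic controls the approximation error.} No VC bound,
net or cell diameter is involved, and the term $d\log m$ drops out
(Section~\ref{sec:approximation}).
\end{itemize}

\paragraph{Scope.} Section~\ref{sec:results} contains the whole proof. Beyond
calculus and the inequalities of Jensen and Markov, it uses only the density of
the angle to a uniform direction and the moments of a uniform order statistic. The
individual devices are classical and are credited in Appendix~\ref{app:related}.
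Our contribution is to combine them into a direct proof of this theorem.

\section{Problem Setup}
\label{sec:setup}

\paragraph{The model.}
Let $d\geq 2$, $1\leq k\leq m$ and $\Xcal\subseteq\Sph$. The rows
$\bth_1,\ldots,\bth_m$ of $\bM$ are independent and uniform on $\Sph$. The code
$\sigma(\bM\bx)\in\{0,1\}^m$ marks the $k$ largest entries of $\bM\bx$, with ties
broken by index. These \emph{active} units correspond to the $k$ rows nearest to
$\bx$. We write $C_j\subseteq\Xcal$ for the set of inputs at which unit $j$ is
active, and
\[
f_\bw(\bx)=\bw\cdot\sigma(\bM\bx),\qquad \Fcal_R=\{f_\bw:\|\bw\|\leq R\},
\]
where $\|\cdot\|$ is the Euclidean norm.

\paragraph{Data and risk.}
The pair $(\bX,Y)$ takes values in $\Xcal\times\{-1,1\}$, with $\bX\sim\mu$ and
$\eta(\bx)=\Pr(Y=1\mid\bX=\bx)$. The training pairs $(\bX_i,Y_i)_{i\leq n}$ are
independent copies of it, and all of these are independent of $\bM$. Let
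$f^*=\ln(\eta/(1-\eta))$ and $L(f)=\Pr(\sign f(\bX)\neq Y)$, with $\sign 0=1$. The
Bayes risk is $L^*=L(f^*)$. Predicting the less likely label at $\bx$ costs an
extra $|2\eta(\bx)-1|$, so the excess risk is
\begin{equation}\label{eq:excess}
\Ecal(f):=L(f)-L^*=\int_{\{\sign f\neq\sign f^*\}}|2\eta-1|\,d\mu .
\end{equation}

\paragraph{Training.}
The logistic loss $\ell(u)=\ln(1+e^{-u})$ satisfies $|\ell'|\leq 1$ and
$0\leq\ell''\leq 1/4$. With the sigmoid $s=e^{-\ell}$, we have
$\Pr(Y=y\mid\bX=\bx)=s(yf^*(\bx))$. The learned function $f_n$ is any minimizer
over $\Fcal_R$ of
\[
A_n(f)=\frac1n\sum_{i=1}^n\ell(Y_if(\bX_i)).
\]
Measuring the loss in bits, as \citet{ars2026} do, gives the same minimizers.

\paragraph{Assumptions.}
Let $f^*(C_j)$ be the $\mu$-average of $f^*$ over $C_j$, or $0$ if $\mu(C_j)=0$.
The comparison function, due to \citet{dt2020}, is
\[
f^\dagger(\bx)=\frac1k\sum_{j:\,\bx\in C_j}f^*(C_j).
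\]
The two hypotheses are those of \citet{ars2026}.

\begin{assumption}\label{ass:lip}
The log-odds $f^*$ is $\lambda$-Lipschitz on $\Xcal$.
\end{assumption}

\begin{assumption}\label{ass:R}
We have $\frac1k\big(\sum_{j}f^*(C_j)^2\big)^{1/2}\leq R$, so that
$f^\dagger\in\Fcal_R$.
\end{assumption}

\section{Main Results}
\label{sec:results}

We first state the theorem and deduce it from two lemmas. The two subsections
after that prove the lemmas, independently of each other. Throughout,
$\delta\in(0,1)$ and $t=\ln(1/\delta)$.

\subsection{Two applications of Markov's inequality give the theorem}
\label{sec:theorem}

\begin{theorem}\label{th:main}
Let $R>0$, and let Assumptions~\ref{ass:lip} and~\ref{ass:R} hold. With
probability at least $1-2\delta$ over $\bM$ and the training set,
\begin{equation}\label{eq:main}
(L(f_n)-L^*)^2\leq 12R\sqrt{\frac kn}+\frac{32t}{n}
+32\pi\lambda\left(\frac{e(k+t)}{m}\right)^{1/(d-1)}.
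\end{equation}
If $R\geq 1/\sqrt k$, then on the same event, with $c=7$, $c_0=1$ and $c_d=8\pi e$,
\begin{equation}\label{eq:ars}
\begin{split}
L(f_n)-L^*\leq{}& c\sqrt{R\sqrt{\frac{k(1+\ln(2/\delta))}{n}}}\\
&+\sqrt{2c_d\lambda\left(\frac{2k}{m}
+\frac{2c_0(d\ln m+\ln(1/\delta))}{m}\right)^{1/(d-1)}}.
\end{split}
\end{equation}
\end{theorem}

\begin{remark}
Inequality~\eqref{eq:ars} is Theorem~J.4 of \citet{ars2026}, where the constants
are left unspecified. Assumption~\ref{ass:R} involves the random matrix, but
neither lemma below uses it. So if it holds only for some draws of $\bM$, the
bounds hold for those draws, outside an event of probability at most $2\delta$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $D=\frac1n\sum_i|f^\dagger(\bX_i)-f^*(\bX_i)|$. Since $f^\dagger\in\Fcal_R$
and $|\ell'|\leq1$,
\[
A_n(f_n)-A_n(f^*)\leq A_n(f^\dagger)-A_n(f^*)\leq D .
\]
Insert this into Lemma~\ref{lem:est} and bound $D$ by Lemma~\ref{lem:app}. Each
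lemma fails with probability at most $\delta$, and we obtain~\eqref{eq:main}.

Now let $R\sqrt k\geq1$. The left side of~\eqref{eq:main} is at most $1$, so we
may replace $t/n$ by $\min\{1,t/n\}\leq R\sqrt{kt/n}$. The first two terms then
sum to at most $44R\sqrt{k(1+t)/n}$. The third is at most
$16\pi e\lambda\,(2(k+t)/m)^{1/(d-1)}$. Taking square roots gives~\eqref{eq:ars}.
\end{proof}

\takeaway{It suffices to show that low training loss forces low excess risk, and
that $f^\dagger$ is close to $f^*$ on average over the training inputs.}

\subsection{One Gaussian average controls every readout}
\label{sec:estimation}

\begin{lemma}[Estimation error]\label{lem:est}
Fix $\bM$ and $R>0$. With probability at least $1-\delta$, every $f\in\Fcal_R$
satisfies
\[
\Ecal(f)^2\leq 16\big(A_n(f)-A_n(f^*)\big)+12R\sqrt{\frac kn}+\frac{32t}{n}.
\]
\end{lemma}

\begin{proof}
\emph{One readout.} Fix $\bw\in\R^m$, write $f=f_\bw$, and let
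$Z=\sqrt{s(Yf(\bX))/s(Yf^*(\bX))}$. Given $\bx$, choose
$\alpha,\beta\in[0,\pi/2]$ with $\eta(\bx)=\sin^2\alpha$ and
$s(f(\bx))=\sin^2\beta$. Summing over the two labels,
\[
\E[Z\mid\bX=\bx]=\cos(\alpha-\beta)\leq 1-\tfrac12\sin^2(\alpha-\beta)
\leq 1-\tfrac12\big(\eta(\bx)-s(f(\bx))\big)^2,
\]
because $\sin^2\alpha-\sin^2\beta=\sin(\alpha-\beta)\sin(\alpha+\beta)$. Where
$f$ and $f^*$ differ in sign, $1/2$ lies between $\eta$ and $s(f)$,
so~\eqref{eq:excess} gives $\Ecal(f)\leq2\int|\eta-s(f)|\,d\mu$. By Jensen's
inequality, $\E Z\leq1-\Ecal(f)^2/8\leq e^{-\Ecal(f)^2/8}$. Multiplying over the
$n$ independent training pairs yields
\[
\E\,e^{G(\bw)}\leq1,\qquad\text{where}\quad
G(\bw)=\frac n8\,\Ecal(f_\bw)^2-\frac n2\big(A_n(f_\bw)-A_n(f^*)\big).
\]

\emph{All readouts.} Let $\bxi\sim\mathcal N(0,\tau^2I_m)$ be independent of the
data, with $\tau^2=2R/\sqrt{kn}$. Averaging the last bound over $\bw=\bxi$ and
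applying Markov's inequality, we find that $\E_\bxi e^{G(\bxi)}\leq e^t$ with
probability at least $1-\delta$. On this event, for every $\bw$ with
$\|\bw\|\leq R$,
\begin{align*}
t\geq\ln\E_\bxi e^{G(\bxi)}
&\stackrel{a}{=}\ln\E_\bxi\exp\left(G(\bw+\bxi)-\frac{\|\bw\|^2+2\bw\cdot\bxi}{2\tau^2}\right)\\
&\stackrel{b}{\geq}\E_\bxi G(\bw+\bxi)-\frac{R^2}{2\tau^2}\\
&\stackrel{c}{\geq}\frac n{32}\,\Ecal(f_\bw)^2
-\frac n2\left(A_n(f_\bw)+\frac{k\tau^2}{8}-A_n(f^*)\right)-\frac{R^2}{2\tau^2}.
\end{align*}
Step $a$ translates the Gaussian integral by $\bw$, and step $b$ is Jensen's
inequality. For step $c$, note that $f_{\bw+\bxi}(\bx)$ is $f_\bw(\bx)$ plus
$\mathcal N(0,k\tau^2)$ noise. A wrong sign survives this noise with probability
at least $1/2$, so~\eqref{eq:excess} gives
$\E_\bxi\Ecal(f_{\bw+\bxi})\geq\Ecal(f_\bw)/2$, and hence
$\E_\bxi[\Ecal(f_{\bw+\bxi})^2]\geq\Ecal(f_\bw)^2/4$. Taylor's formula with
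$\ell''\leq1/4$ gives $\E_\bxi A_n(f_{\bw+\bxi})\leq A_n(f_\bw)+k\tau^2/8$.

Multiplying by $32/n$ proves the lemma, since
$2k\tau^2+16R^2/(n\tau^2)=12R\sqrt{k/n}$.
\end{proof}

\takeaway{Moving the Gaussian to a readout costs about $R^2/(n\tau^2)$, removing
its noise costs about $k\tau^2$, and the two costs balance at $R\sqrt{k/n}$.}

\subsection{One order statistic controls the approximation error}
\label{sec:approximation}

\begin{lemma}[Approximation error]\label{lem:app}
Under Assumption~\ref{ass:lip}, with probability at least $1-\delta$ over $\bM$
and the training set,
\[
D=\frac1n\sum_{i=1}^n|f^\dagger(\bX_i)-f^*(\bX_i)|
\leq2\pi\lambda\left(\frac{e(k+t)}{m}\right)^{1/(d-1)}.
\]
\end{lemma}

\begin{proof}
Let $p=\lceil t\rceil$ and $q=p(d-1)\geq1$. We bound $\E D^q$. All expectations in
this proof include the randomness of $\bM$.

\emph{One input.} Fix $\bx$, and let $r(\bx)$ be the angle between $\bx$ and its
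$k$-th nearest row. The angle to any single row has density proportional to
$\sin^{d-2}$ on $[0,\pi]$; call its distribution function $F$. For
$\gamma\in[0,1]$, concavity gives $\sin(\gamma u)\geq\gamma\sin u$ on $[0,\pi]$, so
\[
F(\gamma\pi)=\frac{\gamma\int_0^\pi\sin^{d-2}(\gamma u)\,du}{\int_0^\pi\sin^{d-2}u\,du}
\geq\gamma^{d-1}.
\]
The variable $U=F(r(\bx))$ is the $k$-th smallest of $m$ independent uniform
variables on $[0,1]$, so it has law $\mathrm{Beta}(k,m+1-k)$. Therefore
\begin{equation}\label{eq:radius}
\E\,r(\bx)^q\leq\pi^q\,\E U^p=\pi^q\prod_{i=0}^{p-1}\frac{k+i}{m+1+i}
\leq\pi^q\left(\frac{k+t}{m}\right)^p.
\end{equation}

\emph{Resampling.} Draw $\bX\sim\mu$ independently of $\bM$, and pick $J$
uniformly among the $k$ units active at $\bX$. Then
$\Pr(\bX\in B,\,J=j\mid\bM)=\mu(B\cap C_j)/k$ for every measurable $B$. Thus
$\mu(C_J)>0$ almost surely, and the law of $\bX$ given $(\bM,J)$ is
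$\mu(\cdot\mid C_J)$. Let $\bX'$ be a second, conditionally independent draw from
that law. By construction,
\[
(\bM,J,\bX')\text{ has the same law as }(\bM,J,\bX),\qquad
f^\dagger(\bX)=\E[f^*(\bX')\mid\bM,\bX].
\]
It follows that
\begin{align*}
\E D^q&\stackrel{a}{\leq}\E|f^\dagger(\bX)-f^*(\bX)|^q
\stackrel{b}{\leq}\lambda^q\,\E\|\bX'-\bX\|^q\\
&\stackrel{c}{\leq}(2\lambda)^q\,\E\|\bX-\bth_J\|^q
\stackrel{d}{\leq}(2\pi\lambda)^q\left(\frac{k+t}{m}\right)^p.
\end{align*}
Step $a$ is Jensen's inequality for the average over $i$. Step $b$ is the
conditional Jensen inequality with Assumption~\ref{ass:lip}. Step $c$ uses
$\|\bX'-\bX\|^q\leq2^{q-1}(\|\bX'-\bth_J\|^q+\|\bX-\bth_J\|^q)$, whose two terms
have the same law. Step $d$ uses~\eqref{eq:radius} and
$\|\bX-\bth_J\|\leq r(\bX)$, which holds because $J$ is active at $\bX$ and a chord
is no longer than its arc.

By Markov's inequality, $D^q\leq e^p\,\E D^q$ with probability at least
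$1-e^{-p}\geq1-\delta$. Taking $q$-th roots proves the lemma.
\end{proof}

\takeaway{A point redrawn from a random active cell is again a typical input, so
the diameters of the cells are never needed.}

\section{Concluding Remarks}

The excess risk bound for \texttt{EaS} codes follows from one exponential moment
and one polynomial moment. The argument also shows where each hypothesis enters.
Estimation uses only that every code has norm $\sqrt k$. Approximation uses that
$f^*$ is Lipschitz, that exactly the $k$ nearest rows are active, and that a cap of
angle $\gamma\pi$ has mass at least $\gamma^{d-1}$. The condition $R\geq1/\sqrt k$
serves only to merge two terms of~\eqref{eq:main}. Appendix~\ref{app:sqrt}, which
the proof does not need, shows that a few more lines remove the square root from
the approximation term of~\eqref{eq:ars}.

\paragraph{Limitations.}
\emph{Intermediate results.} We bypass the sup-norm approximation theorem and the
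uniform convergence of the logistic loss, so we give no new proof of either.
\emph{Constants.} They are explicit but not optimized. \emph{Model.} Like the
original theorem, ours concerns binary codes from a random $\bM$, and its bound does
not tend to zero when $k/m$ is fixed. It says nothing about the experiments of
\citet{ars2026} on learned expansions.

\section*{AI use statement}
This note and its proofs were produced by an AI system. They have not been refereed
or formally verified.

\appendix

\section{Related work}
\label{app:related}

\paragraph{Expand-and-sparsify representations.}
The theorem and its assumptions are due to \citet{ars2026}. The cells $C_j$, the
function $f^\dagger$ and the connection to nearest neighbors come from
\citet{dt2020}. They bound every cell diameter at once, using the fact that all
balls of sufficient mass contain $k$ rows (their Lemma~10); this is the source of
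$d\log m$. \citet{sinha2024} proves minimax rates for a different classifier, a
locally weighted average of labels. \citet{st2026} treat density and mode
estimation, again by controlling all cells simultaneously.

\paragraph{Square-root likelihood ratios.}
Lemma~\ref{lem:est} is a PAC-Bayesian argument written out in a special case.
Bounding an estimator's risk through the mean of a square-root likelihood ratio is
the method of \citet{bc1991}, extended to general priors by \citet{zhang2006}; see
also \citet{bpy2019}. Up to step $b$, our proof is the argument of
\citet[Theorem~2.1]{ar2020} at R\'enyi order $1/2$, combined with Le~Cam's
comparison of Hellinger affinity and total variation and with the plug-in
inequality of \citet[Chapter~2]{dgl1996}. Remark~2.1 of \citet{ar2020} already
suggests centering a Gaussian at the maximum likelihood estimate.

\paragraph{Gaussian perturbations.}
Paying for a shifted Gaussian with the second derivative of the loss is a device
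of \citet{kn2004}. The factor of two between a linear classifier and its
randomized version is familiar from PAC-Bayesian margin bounds \citep{lst2002};
we apply it to the excess risk. \citet{nakakita2024} uses Gaussian perturbations
to prove uniform convergence for norm-constrained logistic regression, and treats
the second-order remainder with Rademacher complexity. For our one-sided bound,
$\ell''\leq1/4$ is enough.

\paragraph{Nearest neighbor distances.}
Reducing the $k$-th neighbor distance to a uniform order statistic is standard
\citep{bd2015}. The move $\bX\to J\to\bX'$ is one sweep of a two-stage Gibbs
sampler, which preserves $\mu$. The observation behind Lemma~\ref{lem:app} is that
$f^\dagger$ is exactly the transition operator of this sampler applied to $f^*$.

\section{Removing a square root}
\label{app:sqrt}

\begin{corollary}
Under Assumptions~\ref{ass:lip} and~\ref{ass:R}, with probability at least
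$1-3\delta$,
\[
(L(f_n)-L^*)^2\leq12R\sqrt{\frac kn}+\frac{48t}{n}
+16\pi^2\lambda^2\left(\frac{e(k+1+t)}{m}\right)^{2/(d-1)}.
\]
\end{corollary}

\begin{proof}
Let $h=f^\dagger-f^*$ and $D_2=(\frac1n\sum_ih(\bX_i)^2)^{1/2}$. From
$\ell(u+v)+\ell(u-v)-2\ell(u)\leq v^2/4$ we get
\[
A_n(f^\dagger)-A_n(f^*)\leq W+D_2^2/4,\qquad W=A_n(f^*)-A_n(f^*-h).
\]
Given $\bM$, the variable $e^{nW}$ is a likelihood ratio and has mean $1$. Hence
$W\leq t/n$ with probability at least $1-\delta$. Next, run the proof of
Lemma~\ref{lem:app} with $p=\lceil t\rceil+1$. Now $q\geq2$, so step $a$ holds for
$D_2$ in place of $D$, and $D_2\leq2\pi\lambda(e(k+1+t)/m)^{1/(d-1)}$ with
probability at least $1-\delta$. Insert both bounds into Lemma~\ref{lem:est},
using $A_n(f_n)\leq A_n(f^\dagger)$.
\end{proof}

\end{document}
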